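# Common Solutions of Order-Preserving Accretive Inclusions and Equilibrium Problems in $L_p$: Strong Convergence and a Dimension-Free Residual Bound

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider finitely many equilibrium problems and finitely many $m$-accretive operators with order-preserving resolvents on $L_p(\mu)$, where $1<p<\infty$ and $\mu$ is $\sigma$-finite. We construct a method that uses finitely many resolvent evaluations per step and converges strongly to the common solution nearest to a given point, whenever a common solution exists. No weak continuity of the duality mapping, Opial property or constraint qualification is assumed. The number of evaluations needed to bring all residuals below $\varepsilon$ is polynomial in $1/\varepsilon$ and independent of the dimension. This count allows arbitrary resolvent parameters and excludes auxiliary convex problems that do not involve the operators. The main tool converts resolvent values into half-spaces containing all zeros in a given ball. For $p\ne2$, no such bound holds for deterministic methods in $L_p[0,1]$ without the order assumption.

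**MSC:** 47H06; 47H07; 47H09; 47J25; 49J40

**Keywords:** accretive operator; equilibrium problem; order-preserving mapping; shrinking projection method; oracle complexity

## 1. Introduction

Let $E$ be a smooth, strictly convex and reflexive real Banach space. Its normalized duality mapping $J:E\to E^*$ is determined by $\langle x,Jx\rangle=\|x\|^2=\|Jx\|^2$. Let $C\subset E$ be nonempty, closed and convex. The equilibrium problem [1] for $\Theta:C\times C\to\mathbb R$ asks for $x\in C$ with
$$\Theta(x,y)\ge0\qquad\forall y\in C.$$
We write $EP(\Theta)$ for its solution set and impose the usual conditions:

(A1) $\Theta(x,x)=0$;

(A2) $\Theta(x,y)+\Theta(y,x)\le0$;

(A3) $\limsup_{t\downarrow0}\Theta(tz+(1-t)x,y)\le\Theta(x,y)$;

(A4) $\Theta(x,\cdot)$ is convex and lower semicontinuous.

The resolvent $T^\Theta x$ is the point $z\in C$ such that $\Theta(z,y)+\langle y-z,Jz-Jx\rangle\ge0$ for all $y\in C$.

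An operator $A\subset E\times E$ is $m$-accretive if, for every $\lambda>0$, its resolvent $J^A_\lambda=(I+\lambda A)^{-1}$ is a nonexpansive mapping defined on all of $E$. Put $\mathcal N(A)=A^{-1}(0)$. Our problem is to find a point of
$$\Gamma=\bigcap_{k=1}^N\mathcal N(A_k)\cap\bigcap_{i=1}^M EP(\Theta_i).\tag{1.1}$$

Each half of (1.1) has a developed theory. Kamimura and Takahashi [2] and Zegeye and Shahzad [3] gave strongly convergent methods for inclusions, and Takahashi and Zembayashi [4] did so for equilibrium problems. The two theories rest on different inequalities:
$$\langle x-J_\lambda^Ax,\,J(J_\lambda^Ax-y)\rangle\ge0\qquad(y\in\mathcal N(A)),\tag{1.2}$$
$$\langle T^\Theta x-y,\,Jx-JT^\Theta x\rangle\ge0\qquad(y\in EP(\Theta)).\tag{1.3}$$
In a Hilbert space both describe half-spaces. In other spaces (1.3) still does, whereas the set of $y$ satisfying (1.2) need not be convex.

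Matsushita and Takahashi [5] obtained convex outer approximations to the fixed point set of a nonexpansive mapping $T$ by using
$$\overline{\operatorname{co}}\{z\in C:\|z-Tz\|\le t_n\|x_n-Tx_n\|\}.$$
Forming one such set requires the values of $T$ throughout its domain. See Neumann [6] for the computational content of related fixed point theorems.

Jolaoso, Ogbuisi, Oyewole, Mewomo and Cholamjiak [7] proposed a simultaneous scheme for the two families. For (1.1) it takes the form
$$x_{n+1}=a_nf(x_n)+(1-a_n)\tfrac12(S_N+W_M)x_n.\tag{1.4}$$
Here $f$ is a contraction, and $S_N$ and $W_M$ average the identity with the two kinds of resolvents. They assume a weakly continuous duality mapping, which excludes $L_p[0,1]$ for $p\neq2$ [8]. Moreover, (1.4) can fail even in two dimensions (Remark 3.7).

In this paper we solve (1.1) in $L_p$, for every $1<p<\infty$, when the resolvents of the $A_k$ preserve the pointwise order. This is the comparison principle, known as $T$-accretivity [9]. It holds for the $m$-completely accretive operators of [10], and for $I-T$ whenever $T:L_p\to L_p$ is order-preserving and nonexpansive. It does not imply accretivity in $L_2$. Our results are as follows.

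1. Polynomially many resolvent values produce a half-space that separates a nonsolution from all zeros in a given ball (Theorem 3.4).
2. A shrinking projection method built on these half-spaces converges strongly when $\Gamma\ne\emptyset$. It reaches residual $\varepsilon$ with polynomially many evaluations, independently of the measure space (Theorem 3.6).
3. For these operators, weak–strong limits of graph points are preserved under resolvent convergence (Theorem 4.3).

For $p\ne2$, Proposition 4.4 shows that the evaluation bound and the last result fail without the order assumption. We know of no earlier convergent method for this class of problems in $L_p[0,1]$, $p\neq 2$, with finitely many evaluations per step. Our exponents and resolvent parameters are large, and we make no claim of practical efficiency.

The main idea is that the mean of a random variable can be approximated using only medians, midpoints and asymmetric $L_p$-centres, all of which are compatible with order-preserving nonexpansive mappings.

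Several ingredients have precedents. The outer iteration is the shrinking projection method of Takahashi, Takeuchi and Kubota [11]. Positivity compensates for the geometry of $L_p$ in the linear ergodic theorem of Akcoglu and Sucheston [12]. Minimizers of averaged distances occur in Beauzamy and Maurey [13], and the asymmetric centres are the $L_p$-quantiles of Chen [14]. The use of distribution functions and their quantiles is suggested by measure-valued and kinetic solutions of conservation laws [15–17]. Lemma 3.1 combines de Casteljau's triangular scheme with majority amplification in the spirit of [18].

## 2. Preliminaries

From now on $E=L_p(\Omega,\mu)\neq\{0\}$, with $\mu$ $\sigma$-finite and $1<p<\infty$, and $q=\max\{2,p\}$. The symbols $\lesssim$ and $\gtrsim$ hide positive constants depending only on $p$. We write $B(u,R)$ for a closed ball and $P_D$ for the metric projection onto $D$. Lattice operations are pointwise, and
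$$\operatorname{med}(y,a,b)=(a\wedge b)\vee\big(y\wedge(a\vee b)\big).$$

**Lemma 2.1** (see [19, 20]). *If $\|a\|,\|b\|\le D$, then*
$$\tfrac12(\|a\|^p+\|b\|^p)-\big\|\tfrac{a+b}2\big\|^p\gtrsim D^{p-q}\|a-b\|^q,\tag{2.1}$$
$$\langle a-b,Ja-Jb\rangle\gtrsim D^{2-q}\|a-b\|^q.\tag{2.2}$$

**Lemma 2.2** (see [21]). *If $A$ is $m$-accretive, the fixed point set of each $J_\lambda=J^A_\lambda$ is the closed convex set $\mathcal N(A)$. For $\lambda,\lambda'>0$ and $w\in E$,*
$$\|J_{\lambda'}w-J_\lambda J_{\lambda'}w\|\le\frac{\lambda}{\lambda'}\|w-J_{\lambda'}w\|.$$

**Lemma 2.3** ([4]). *Under (A1)–(A4), $T^\Theta$ is single-valued and defined on $E$. Its fixed point set is the closed convex set $EP(\Theta)$, and*
$$\langle T^\Theta x-T^\Theta y,JT^\Theta x-JT^\Theta y\rangle\le\langle T^\Theta x-T^\Theta y,Jx-Jy\rangle.\tag{2.3}$$
*In particular, (1.3) holds.*

For $0<s<1$ put
$$\ell_s(t)=st_+^p+(1-s)t_-^p,\qquad |x|_s=\Big(\int\ell_s(x)\,d\mu\Big)^{1/p}.$$
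The functional $|\cdot|_s$ is sublinear, and $|x|_s\le\|x\|$.

All random variables below take finitely many values. For a real random variable $Z$, let $m_s(Z)$ be the minimizer of $m\mapsto\mathbb E\,\ell_s(Z-m)$. It is the unique solution of
$$s\,\mathbb E(Z-m)_+^{p-1}=(1-s)\,\mathbb E(m-Z)_+^{p-1}.\tag{2.4}$$
Thus $m_s(Z)$ is nondecreasing in $s$ and in $Z$, and commutes with translations and positive dilations. In particular, it is $1$-Lipschitz in $Z$ for the supremum norm.

If $Z$ is $E$-valued, we define $m_s(Z)\in E$ pointwise on $\Omega$. It then minimizes $v\mapsto\mathbb E|Z-v|_s^p$ over $E$.

**Lemma 2.4.** *Let $T:E\to E$ be order-preserving and nonexpansive.*

*(a) $|Tx-Ty|_s\le|x-y|_s$ for all $x,y\in E$.*

*(b) Let $0<t\le1$. If $a,b,y$ have norm at most $D$ and $T$ moves each of them by at most $tD$, then*
$$\|Tz-z\|\lesssim Dt^{1/q^3}\quad\text{for } z=\tfrac12(a+b)\text{ and for }z=\operatorname{med}(y,a,b).$$

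*Proof.* (a) As in [22], the inequality $(Tx-Ty)_+\le T(x\vee y)-Ty$ gives $\|(Tx-Ty)_+\|\le\|(x-y)_+\|$. Exchanging $x$ and $y$ gives the same estimate for negative parts.

(b) Let $z=\frac12(a+b)$ and $r=\frac12\|a-b\|$. The vectors $Tz-a$ and $b-Tz$ have norm at most $r+tD$, and their midpoint has norm $r$. By (2.1),
$$D^{p-q}\|Tz-z\|^q\lesssim(r+tD)^p-r^p\lesssim tD^p.$$
This proves the first assertion.

Now let $z=a\vee b$ and $z'=z\vee Tz$. Since $Tz\ge Ta\vee Tb$, we have $\|z'-Tz\|\le2tD$. Hence $\|z'-a\|\le\|z-a\|+3tD$. Both $z'-z$ and $z-a$ are nonnegative, so
$$\|z'-z\|^p\le\|z'-a\|^p-\|z-a\|^p\lesssim tD^p.$$
Thus $\|Tz-z\|\lesssim Dt^{1/p}$. Applying this to $x\mapsto-T(-x)$ gives the same bound for minima. The median is formed by three nested lattice operations, so three applications, each with $D$ enlarged by a constant factor, finish the proof. ∎

## 3. Main Results

We begin with a scalar construction. Let $K\ge2$ be a power of $2$, and put $\sigma=1/(2K)$ and $L=K^3+1$. Given a real random variable $Y$, compute numbers in three stages.

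**(S1)** Put $a_0=m_\sigma(Y)$ and $b_0=m_{1-\sigma}(Y)$.

**(S2)** For each of the $K$ values $s=\sigma,3\sigma,\dots,1-\sigma$, start with a list of $L+1$ entries, the first half equal to $a_0$ and the second half equal to $b_0$. Form a new list by computing
$$m_s(\operatorname{med}(Y,a,b))$$
for each pair of neighbouring entries $a,b$. After $L$ rounds one number $e_s$ remains.

**(S3)** Compute the arithmetic mean $\bar e$ of the $e_s$ by repeated midpoints.

We call each elementary computation a *node*. There are $G\le K^8$ nodes. We number them so that every node follows its inputs and the last one gives $\bar e$. Each node in (S2) and (S3) is $1$-Lipschitz in its two inputs for the maximum norm.

**Lemma 3.1.** *Let $\kappa=\min\{\frac{p-1}p,\frac1{p(p-1)}\}$. Every node has a value of modulus at most $4K(\mathbb E|Y|^p)^{1/p}$, and*
$$|\bar e-\mathbb EY|\lesssim K^{-\kappa}(\mathbb E|Y|^p)^{1/p}.$$

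*Proof.* By homogeneity assume $\mathbb E|Y|^p=1$. Minimality gives $\mathbb E\,\ell_{1-\sigma}(Y-b_0)\le1$, so
$$\mathbb E|Y-b_0|^p\le\sigma^{-1},\qquad \mathbb E(Y-b_0)_+^p\le2.$$
By (2.4) and Jensen's inequality,
$$\mathbb E(Y-b_0)_+^{p-1}\le2\sigma\cdot\sigma^{-(p-1)/p}=2\sigma^{1/p}.$$
It follows that $\mathbb E(Y-b_0)_+\le2\sigma^\kappa$. For $p\ge2$ this is Jensen's inequality. For $p<2$ it is Hölder's inequality in the form $\mathbb EX\le(\mathbb EX^{p-1})^{p-1}(\mathbb EX^p)^{2-p}$, $X\ge0$.

Symmetric estimates hold for $a_0\le b_0$. With $Z=\operatorname{med}(Y,a_0,b_0)$, we obtain
$$|a_0|,|b_0|\le1+\sigma^{-1/p},\qquad|\mathbb EZ-\mathbb EY|\le4\sigma^\kappa.\tag{3.1}$$
Each new entry in (S2) lies between its inputs. Hence the lists remain sorted and all node values lie in $[a_0,b_0]$. This proves the first assertion and lets us replace $Y$ by $Z$ in (S2).

For $0\le t\le1$, let $Q(t)=\min\{z\in[a_0,b_0]:\mathbb P(Z\le z)\ge t\}$. Fix $s$, and put
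$$z=Q(s+\sigma),\qquad\pi=\mathbb P(Z>z)\le1-s-\sigma,\qquad\theta=m_s(\mathbf 1_{\{Z>z\}}).$$
By (2.4),
$$\Big(\frac\theta{1-\theta}\Big)^{p-1}=\frac s{1-\pi}\cdot\frac\pi{1-s}\le\frac s{s+\sigma}\le1-\sigma.$$
Therefore $\frac12-\theta\gtrsim1/K$.

For $a\le b$ we have
$$\operatorname{med}(Z,a,b)\le (a\vee z)+\big((b\vee z)-(a\vee z)\big)\mathbf 1_{\{Z>z\}}.$$
The entry $e$ computed from $a,b$ thus satisfies
$$e\vee z\le(1-\theta)(a\vee z)+\theta(b\vee z).$$
Let $X$ be binomial with parameters $L$ and $\theta$. Induction over the rounds gives
$$e_s\le z+(b_0-z)\,\mathbb P(X>L/2).$$
By Chebyshev's inequality, $\mathbb P(X>L/2)\lesssim K^2/L\le1/K$.

Since $\mathbb P(Z<Q(s-\sigma))\le s-\sigma$, the same argument applies to $-Z$ at level $1-s$. Consequently
$$Q(s-\sigma)-h\le e_s\le Q(s+\sigma)+h,\qquad h\lesssim(b_0-a_0)/K.$$
The averages of $Q(s-\sigma)$ and $Q(s+\sigma)$ over $s$ are the lower and upper Riemann sums for $\int_0^1Q=\mathbb EZ$. They differ by at most $(b_0-a_0)/K$. Hence $|\bar e-\mathbb EZ|\lesssim K^{1/p-1}$, and (3.1) completes the proof. ∎

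Let $\mathcal P$ be the convex set of finitely supported probability measures $\nu$ on $E$ with $\int\|y\|^p\,d\nu\le1$. Write $\bar\nu$ for the barycentre of $\nu$. A *$\tau$-accurate evaluation* takes a chosen pair $(\lambda,w)$ and returns a point within $\tau$ of $J^A_\lambda w$.

**Lemma 3.2.** *There is $K_0$, depending only on $p$, with the following property. Let $K\ge K_0$ be a power of $2$, and put $\tau=K^{-13q^4}$ and $\delta=K^{-11q}$. Let $A$ be $m$-accretive with order-preserving resolvents, and let $\nu\in\mathcal P$. With at most $K^8$ $\tau$-accurate evaluations, one can either certify that*
$$\|\bar\nu-J_1^A\bar\nu\|\lesssim K^{-\kappa},\tag{3.2}$$
*or construct $\Psi:E\to\mathbb R$ such that*
$$\Psi\le\delta\ \text{ on }\mathcal N(A)\cap B(0,1),\qquad\int\Psi\,d\nu\ge2\delta.\tag{3.3}$$
*The function has the form*
$$\Psi(y)=|\phi(y)-v|_s^p-|\phi(y)-w|_s^p,\qquad\|v\|,\|w\|\le6K,\tag{3.4}$$
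*where $\phi(y)=y$, or $\phi(y)=\operatorname{med}(y,a,b)$ with $a,b\in E$.*

*Proof.* Let $Y$ have law $\nu$. Apply (S1)–(S3) pointwise on $\Omega$, and call the node values $\hat w_1,\dots,\hat w_G\in E$. Integrating Lemma 3.1 gives
$$\|\hat w_g\|\le4K,\qquad\|\hat w_G-\bar\nu\|\lesssim K^{-\kappa}.$$

We repeat the computation with a resolvent after every node. Put $\eta=K^{-9}$ and $\lambda_g=\tau^{g-G-1}$ for $1\le g\le G+1$. At node $g$, compute $w_g$ by the rule of that node, using as inputs the answers $v_h$ stored at its input nodes. Then obtain and store $v_g$ with
$$\|v_g-J_{\lambda_g}w_g\|\le\tau.$$
Say that the node *passes* if $\|v_g-w_g\|\le\eta$. Stop at the first node that fails.

The Lipschitz property of the nodes gives, by induction,
$$|w_g-\hat w_g|\le\sum_{h<g}|v_h-w_h|\quad\text{pointwise}.$$
So every computed $w_g$, and every $v_g$ at a node that passes, lies within $G\eta\le1/K$ of $\hat w_g$. These points have norm at most $5K$.

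If node $h$ passes and $h<g\le G+1$, then $\lambda_g/\lambda_h\le\tau$. Lemma 2.2 gives
$$\|v_h-J_{\lambda_g}v_h\|\le2\tau+\tau(\eta+\tau)\le3\tau.\tag{3.5}$$
If all nodes pass, (3.5) with $h=G$ and $\lambda_{G+1}=1$ yields (3.2), because $I-J_1$ is $2$-Lipschitz.

Otherwise let $g$ be the node that fails, and write $w=w_g$ and $T=J_{\lambda_g}$. It is not a midpoint node: there (3.5) and Lemma 2.4(b) would give $\|v_g-w\|\lesssim K^{1-13q}$, hence $\|v_g-w\|\le\eta$ for large $K_0$. Therefore $w=m_s(\phi(Y))$, where $\sigma\le s\le1-\sigma$ and $\phi$ is the identity or the median with two earlier answers. Put
$$v=w+\eta\,\frac{v_g-w}{\|v_g-w\|}$$
and define $\Psi$ by (3.4).

Let $y\in\mathcal N(A)\cap B(0,1)$. By (3.5) and Lemma 2.4(b), $\|\phi(y)-T\phi(y)\|\lesssim K^{1-13q}$. Lemma 2.4(a) then gives
$$|\phi(y)-v_g|_s-|\phi(y)-w|_s\lesssim K^{1-13q}.$$
By convexity this also holds with $v$ in place of $v_g$. Since $\phi(y)$, $v$ and $w$ have norm at most $10K$, we get $\Psi(y)\lesssim K^{p-13q}\le K^{-12q}$.

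Finally, $w$ minimizes $\Phi(z)=\mathbb E|\phi(Y)-z|_s^p$, and $\ell_s-\sigma|\cdot|^p$ is convex. Applying (2.1) in $L_p(\mu\otimes\nu)$, we obtain
$$\int\Psi\,d\nu=\Phi(v)-\Phi(w)\ge\Phi(v)+\Phi(w)-2\Phi\big(\tfrac{v+w}2\big)\gtrsim\sigma K^{p-q}\eta^q\gtrsim K^{-10q}.$$
Both inequalities in (3.3) follow when $K_0$ is large. ∎

To bound the number of cuts (3.3) that we need, we embed the distribution functions in a Hilbert space. On $\Omega\times\mathbb R$ let $dm=p|t|^{p-1}\,d\mu\,dt$, and put $\mathcal H=L_2(m)$. For $\nu\in\mathcal P$ and $Y$ with law $\nu$, define
$$F_\nu(\omega,t)=\mathbb P(Y(\omega)>t)-\mathbf 1_{\{t<0\}}.$$
The map $\nu\mapsto F_\nu$ is affine. Also $|F_\nu|\le1$ and $\int|F_\nu|\,dm=\mathbb E\|Y\|^p\le1$, so $\|F_\nu\|_{\mathcal H}\le1$.

**Lemma 3.3.** *There is $k_1$, depending only on $p$, such that if $K,\delta,\Psi$ are as in Lemma 3.2 and $\nu,\nu'\in\mathcal P$, then*
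$$\int\Psi\,d\nu-\int\Psi\,d\nu'\ge\delta\quad\Longrightarrow\quad\|F_\nu-F_{\nu'}\|_{\mathcal H}\ge K^{-k_1}.$$

*Proof.* Formula (3.4) reads $\Psi(y)=\int\psi(\omega,y(\omega))\,d\mu$, with $\psi$ locally Lipschitz in its second variable. For almost every $t$, the derivative $\partial_t\psi$ is either $0$ or $\ell_s'(t-v)-\ell_s'(t-w)$. With $e=|v|+|w|$ and $\vartheta=\min\{1,p-1\}$, this gives
$$|\partial_t\psi|\lesssim e^\vartheta(|t|+e)^{p-1-\vartheta}.$$

Put $f=F_\nu-F_{\nu'}$. Then $|f|\le1$, $\int|f|\,dm\le2$, and
$$\int\Psi\,d\nu-\int\Psi\,d\nu'=\iint f\,\partial_t\psi\,dt\,d\mu.$$
For $0<\rho<1$, split this integral into three regions.

- Where $|t|\le\rho e$, the contribution is $\lesssim\rho\|e\|^p$.
- Where $|t|\ge e/\rho$, we have $|\partial_t\psi|\lesssim\rho^\vartheta|t|^{p-1}$, so the contribution is $\lesssim\rho^\vartheta$.
- The remaining region has $m$-measure at most $2\rho^{-p}\|e\|^p$, and there $|\partial_t\psi|\lesssim\rho^{1-p}|t|^{p-1}$. By the Cauchy–Schwarz inequality, its contribution is $\lesssim\rho^{-2p}\|e\|^{p/2}\|f\|_{\mathcal H}$.

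Since $\|e\|\le12K$,
$$K^{-11q}=\delta\lesssim K^p\big(\rho^\vartheta+\rho^{-2p}\|f\|_{\mathcal H}\big).$$
Take $\rho=K^{-j}$ with $j$ large, depending only on $p$, and absorb the first term on the right. ∎

We can now replace the nonlinear inequality (1.2) by a linear one.

**Theorem 3.4.** *There is $k_2$, depending only on $p$, with the following property. Let $A$ be $m$-accretive on $E=L_p(\mu)$ with order-preserving resolvents. Let $u,x\in E$ and $0<\varepsilon\le R/2$ satisfy $\|x-J^A_1x\|\ge\varepsilon$. From at most $(R/\varepsilon)^{k_2}$ evaluations, each accurate to within $R(\varepsilon/R)^{k_2}$, one can construct $\xi\in E^*$ with $\|\xi\|=1$ and*
$$\langle x-y,\xi\rangle\ge\varepsilon/4\qquad\forall y\in\mathcal N(A)\cap B(u,R).$$
*The construction depends on $A$ only through the answers to these evaluations.*

*Proof.* Replacing $A$ by $y\mapsto R^{-1}A(u+Ry)$, we may assume that $u=0$ and $R=1$. Put
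$$\mathcal P_0=\{\nu\in\mathcal P:\|\bar\nu-x\|\le\varepsilon/4\}.$$
Every $\nu\in\mathcal P_0$ satisfies $\|\bar\nu-J_1\bar\nu\|\ge\varepsilon/2$. Let $K\ge K_0$ be the least power of $2$ for which the bound in (3.2) is less than $\varepsilon/2$. Then $K\lesssim\varepsilon^{-1/\kappa}$. Put $\Delta=K^{-k_1}$.

As long as $\mathcal P_j\ne\emptyset$, let $I_j=\inf_{\nu\in\mathcal P_j}\|F_\nu\|_{\mathcal H}^2$ and choose $\nu_j\in\mathcal P_j$ with
$$\|F_{\nu_j}\|^2_{\mathcal H}\le I_j+\Delta^2/4.$$
Alternative (3.2) is impossible for $\nu_j$, so Lemma 3.2 supplies a function $\Psi_j$. Define
$$\mathcal P_{j+1}=\Big\{\nu\in\mathcal P_j:\int\Psi_j\,d\nu\le\delta\Big\}.$$

If $\nu\in\mathcal P_{j+1}$, then $\|F_\nu-F_{\nu_j}\|_{\mathcal H}\ge\Delta$ by Lemma 3.3. Since $\mathcal P_j$ is convex, the parallelogram law gives
$$\|F_\nu\|_{\mathcal H}^2+\|F_{\nu_j}\|_{\mathcal H}^2\ge2I_j+\Delta^2/2.$$
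Thus $I_{j+1}\ge I_j+\Delta^2/4$. As $I_j\le1$ whenever $\mathcal P_j\neq\emptyset$, we reach $\mathcal P_n=\emptyset$ for some $n\le1+4\Delta^{-2}$. The number of evaluations is at most $nK^8$. This number and $1/\tau$ are bounded by a fixed power of $1/\varepsilon$.

Let $D$ be the closure of the convex set
$$\Big\{\bar\nu:\nu\in\mathcal P,\ \int\Psi_j\,d\nu\le\delta\text{ for all }j<n\Big\}.$$
Dirac measures show that $D\supset\mathcal N(A)\cap B(0,1)$. Since $\mathcal P_n=\emptyset$, every point of $D$ is at distance at least $\varepsilon/4$ from $x$. If $D=\emptyset$, any unit functional will do. Otherwise take
$$\xi=\frac{J(x-P_Dx)}{\|x-P_Dx\|}.$$
The characterization of the metric projection gives $\langle x-y,\xi\rangle\ge\|x-P_Dx\|\ge\varepsilon/4$ for all $y\in D$. ∎

We now state the method. The residual of problem (1.1) is
$$r(x)=\max\Big\{\max_k\|x-J_1^{A_k}x\|,\ \max_i\|x-T^{\Theta_i}x\|\Big\}.$$

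**Algorithm 3.5.** Choose $u\in E$, and set $R=1+\|u\|$ and $D=E$. For $n=0,1,\dots$, do the following.

1. If $D\cap B(u,R)=\emptyset$, double $R$ and reset $D=E$.
2. Put $x_n=P_Du$ and compute $r_n=r(x_n)$.
3. If $r_n=0$, put $H_n=E$. Otherwise select a resolvent attaining $r_n$.
   - If it is $J_1^{A_k}$, apply Theorem 3.4 to $A_k$ at $x_n$ with $\varepsilon_n=\min\{r_n,R/2\}$. Put $H_n=\{y:\langle x_n-y,\xi\rangle\ge\varepsilon_n/4\}$.
   - If it is $T^{\Theta_i}$, let $z=T^{\Theta_i}x_n$. Put $H_n=\{y:\langle z-y,Jx_n-Jz\rangle\ge0\}$.
4. Replace $D$ by $D\cap H_n$.

**Theorem 3.6.** *Let $E=L_p(\mu)$, with $1<p<\infty$ and $\mu$ $\sigma$-finite. Let $A_1,\dots,A_N$ be $m$-accretive with order-preserving resolvents, and let $\Theta_1,\dots,\Theta_M$ satisfy (A1)–(A4). Each step of Algorithm 3.5 uses finitely many resolvent evaluations, and the following hold.*

*(i) If $\Gamma\ne\emptyset$, then $x_n\to P_\Gamma u$ strongly.*

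*(ii) Suppose $\Gamma\ne\emptyset$, and put $R^*=2(1+\|u\|+\operatorname{dist}(u,\Gamma))$. For $0<\varepsilon\le1$, an iterate with $r(x_n)\le\varepsilon$ is reached after at most*
$$(N+M)(R^*/\varepsilon)^{k_3}$$
*resolvent evaluations, where $k_3$ depends only on $p$.*

*(iii) The radius is doubled infinitely often if and only if $\Gamma=\emptyset$.*

*Proof.* We first show that
$$H_n\supset\Gamma\cap B(u,R),\qquad\operatorname{dist}(x_n,H_n)\gtrsim R\min\{r_n/R,1\}^q.\tag{3.6}$$
For an accretive cut this follows from Theorem 3.4. For an equilibrium cut the inclusion is (1.3). Step 1 ensures $x_n\in B(u,R)$, so $x_n$ and $z$ have norm at most $2R+r_n$. By (2.2),
$$\operatorname{dist}(x_n,H_n)=\frac{\langle x_n-z,Jx_n-Jz\rangle}{\|Jx_n-Jz\|}\gtrsim\frac{r_n^q}{(2R+r_n)^{q-1}},$$
which gives (3.6).

Call a maximal run of steps with the same $R$ an *epoch*. During an epoch the sets $D$ decrease and contain $\Gamma\cap B(u,R)$. If $n<l$ belong to the same epoch, the midpoint of $x_n$ and $x_l$ lies in the set used to define $x_n$. Hence (2.1) gives
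$$\|x_l-u\|^p-\|x_n-u\|^p\gtrsim R^{p-q}\|x_l-x_n\|^q.\tag{3.7}$$
Within an epoch $x_{n+1}\in H_n$. Summing (3.7) over consecutive indices and using (3.6), we find
$$\sum_{n\text{ in the epoch}}\min\{r_n/R,1\}^{q^2}\lesssim1.\tag{3.8}$$
The last term of a finite epoch is at most $1$, so it may be included.

Suppose that an epoch is infinite. By (3.7) its iterates form a Cauchy sequence, with limit $\bar x\in B(u,R)$. By (3.8), $r_n\to0$. Continuity gives $J_1^{A_k}\bar x=\bar x$ for each $k$.

Apply (2.3) to $x_n$ and $\bar x$. Since $T^{\Theta_i}x_n\to\bar x$ and $J$ is norm continuous,
$$\langle\bar x-T^{\Theta_i}\bar x,J\bar x-JT^{\Theta_i}\bar x\rangle\le0.$$
By (2.2), $T^{\Theta_i}\bar x=\bar x$. Thus $\bar x\in\Gamma\cap B(u,R)$.

It follows that $P_\Gamma u\in B(u,R)$, so $P_\Gamma u$ belongs to every set $D$ of this epoch. Hence $\|\bar x-u\|\le\|P_\Gamma u-u\|$, and $\bar x=P_\Gamma u$.

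If $\Gamma\ne\emptyset$, the radius can be doubled only while $R<\operatorname{dist}(u,\Gamma)$. Some epoch is then infinite, and $R\le R^*$ throughout. This proves (i) and (iii).

For (ii), there are at most $1+\log_2R^*$ epochs. By (3.8), each contains $\lesssim(R^*/\varepsilon)^{q^2}$ steps with $r_n>\varepsilon$. Such a step uses at most $N+M+(R^*/\varepsilon)^{k_2}$ evaluations. Since $R^*/\varepsilon\ge2$, the constants can be absorbed into the exponent. ∎

The auxiliary problems in Theorem 3.4 are convex and involve $\nu$ only through the distribution functions $F_\nu$. Their cost is not counted in (ii). The parameters $\lambda_g$ may be exponentially large in a power of $R/\varepsilon$. Part (ii) bounds residuals, and does not give a rate for $\|x_n-P_\Gamma u\|$.

**Remark 3.7.** Scheme (1.4) does not solve this class of problems. Let $E=C=\ell_p^2$ with $p\ne2$, and let $A(t_1,t_2)=(0,t_2)$. Put
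$$x=(1,2),\quad y=(1,3),\quad h(z)=|\langle z-y,Jx-Jy\rangle|,\quad\Theta(z,z')=h(z')-h(z).$$
The first coordinate of $Jx-Jy$ is $\|x\|^{2-p}-\|y\|^{2-p}\ne0$, so the lines $EP(\Theta)$ and $\mathcal N(A)$ meet. However, $J_1^Ax=(1,1)$ and $T^\Theta x=(1,3)$. With equal weights, unit resolvent parameters, $f\equiv x$ and $x_0=x$, scheme (1.4) stays at $x\notin\mathcal N(A)$. Thus [7, Corollary 3.6] does not hold as stated.

## 4. Applications

### 4.1. Order-Preserving Nonexpansive Mappings and Equilibrium Problems

For nonexpansive mappings, point evaluations can replace resolvents.

**Theorem 4.1.** *Let $T_1,\dots,T_N:E\to E$ be order-preserving and nonexpansive, and let $\Theta_1,\dots,\Theta_M$ satisfy (A1)–(A4). Suppose that the set $\Gamma$ of common fixed points of the $T_k$ in $\bigcap_iEP(\Theta_i)$ is nonempty. A method using finitely many values of the $T_k$ and $T^{\Theta_i}$ per step converges strongly to $P_\Gamma u$.*

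*Proof.* Put $A_k=I-T_k$. The point $J_\lambda^{A_k}w$ is the fixed point of the contraction
$$y\mapsto\frac{w+\lambda T_ky}{1+\lambda}.$$
Picard iteration shows that this resolvent is order-preserving and nonexpansive. It also computes the resolvent to any prescribed accuracy in finitely many steps, which suffices for Theorem 3.4.

If $z=J_1^{A_k}x$, then $z-T_kz=x-z$, so $\|x-T_kx\|\le3\|x-z\|$. We may therefore run Algorithm 3.5 with $\frac13\|x-T_kx\|$ as the $k$th residual. The proof of Theorem 3.6(i) applies unchanged. ∎

For example, this covers Hammerstein equations $x=h+V(g\circ x)$ under equilibrium constraints. Here $h\in E$, $V$ is a positive linear contraction of $L_p$, and $g:\mathbb R\to\mathbb R$ is nondecreasing and $1$-Lipschitz with $g(0)=0$.

The operator $V$ need not be an $L_2$-contraction. On $(0,\infty)$, the positive $L_p$-isometry $Vx(t)=c^{1/p}x(ct)$ has $L_2$-norm $c^{1/p-1/2}$, which exceeds $1$ for a suitable $c>0$ whenever $p\ne2$.

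### 4.2. Split Inclusion and Equilibrium Problems

**Theorem 4.2.** *In the setting of Theorem 3.6, let $E_1=L_{p_1}(\mu_1)$ with $1<p_1<\infty$ and $\mu_1$ $\sigma$-finite. Let $V:E\to E_1$ be linear with $\|V\|\le1$, and let $A'$ be $m$-accretive on $E_1$ with order-preserving resolvents. Add the condition $0\in A'(Vx)$ to the definition of $\Gamma$, and include $\|Vx-J_1^{A'}Vx\|$ in the maximum defining $r(x)$. Then Theorem 3.6 holds for a method that also evaluates $V$ and $V^*$, with $k_3$ depending only on $p$ and $p_1$.*

*Proof.* When the new residual is largest, apply Theorem 3.4 in $E_1$ to the point $Vx_n$ and the ball $B(Vu,R)$. Put
$$H_n=\{y:\langle x_n-y,V^*\xi\rangle\ge\varepsilon_n/4\}.$$
Since $\|V\|\le1$, this set satisfies (3.6). The new residual is continuous, so the rest of the proof is the same. ∎

### 4.3. Stability under Resolvent Convergence

Browder's demiclosedness principle [23] concerns a single operator. Theorem 3.4 gives a version in which the operator varies.

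**Theorem 4.3.** *Let $A_n$ and $A$ be $m$-accretive on $E=L_p(\mu)$ with order-preserving resolvents. Suppose that $J_\lambda^{A_n}w\to J_\lambda^Aw$ for all $\lambda>0$ and $w\in E$. If $f_n\in A_ny_n$, $y_n\rightharpoonup y$ and $f_n\to f$, then $f\in Ay$.*

*Proof.* Since $J_\lambda^{A_n-f_n}w=J_\lambda^{A_n}(w+\lambda f_n)$, we may assume that $f_n=f=0$. Suppose that $0\notin Ay$. Choose $0<\varepsilon<\|y-J_1^Ay\|$ and $R\ge2\varepsilon$ with all $y_n\in B(0,R)$.

Run the construction of Theorem 3.4 at $y$, with exact answers for $A$, and let $\xi$ be its output. For large $n$, these finitely many answers are also admissible approximate answers for $A_n$, and $\|y-J_1^{A_n}y\|\ge\varepsilon$. The same functional therefore works for $A_n$. This gives $\langle y-y_n,\xi\rangle\ge\varepsilon/4$ for all large $n$, contradicting $y_n\rightharpoonup y$. ∎

### 4.4. The Role of the Order Assumption

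The following example uses the oscillating functions of Opial [8].

**Proposition 4.4.** *Let $E=L_p[0,1]$ with $p\ne2$, and allow arbitrary $m$-accretive operators. Then Theorem 4.3 is false. Moreover, there are $\varepsilon_0>0$ and a fixed equilibrium problem such that no deterministic method with a bounded number of resolvent evaluations finds $x$ with $r(x)<\varepsilon_0$ for every $A$ satisfying $\Gamma\cap B(0,1)\ne\emptyset$.*

*Proof.* Let $\zeta$ be $1$-periodic, equal to $2^{1/(p-1)}$ on $[0,\frac13)$ and to $-1$ on $[\frac13,1)$. Put $z_n(t)=\zeta(nt)/\|\zeta\|$. Then $\|z_n\|=1$ and $Jz_n\rightharpoonup0$, while $z_n$ converges weakly to the constant $c=\int z_1\ne0$.

Define the nonexpansive mappings
$$T_nw=(1-\|w-z_n\|)_+\,z_n,$$
and let $A_n=I-T_n$. Then $A_nz_n=0$.

For fixed $w\ne0$,
$$\liminf_n\|z_n-w/2\|\ge\lim_n\langle z_n-w/2,Jz_n\rangle=1.$$
Applying (2.1) to $z_n$ and $z_n-w$ gives $\liminf_n\|z_n-w\|>1$. Also $T_n0=0$. Hence for each $w$ we have $T_nw=0$ for all large $n$. For each pair $(\lambda,w)$, it follows that
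$$J_\lambda^{A_n}w=\frac{w}{1+\lambda}=J_\lambda^Iw\quad\text{for all large }n.$$
Since $c\notin\mathcal N(I)$, the conclusion of Theorem 4.3 fails.

Now take $C=\{y:\int y=c\}$ and $\Theta=0$. Then $z_n$ is a common solution of norm one for $A_n$ and $\Theta$. A deterministic method with a bounded number of evaluations receives the same answers for all large $n$, and so returns the same point $x$. For large $n$,
$$r(x)\ge\max\{\|x\|/2,\ |c|-\|x\|\}\ge|c|/3.$$
Take $\varepsilon_0=|c|/3$. ∎
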